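# Choosing the Best Subsystem from Single Copies: An Exponential Cost of Proper Learning for Quantum Juntas at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heidari and Szpankowski asked which $k$ of $d$ qubits best predict a classical label. When the average state is maximally mixed, their algorithm finds such a subsystem, up to excess loss $\epsilon$, from $f(k,d)/\epsilon^2$ samples. We limit how far $f$ can be reduced. Consider learners that measure one sample at a time, with arbitrary and adaptively chosen measurements. For a constant $C$, large $k$, $d\ge Ck$ and $\epsilon\le2^{-Ck}$, merely naming a near-optimal subsystem requires $(4\cdot3^{3/4}-o(1))^k/\epsilon^2$ samples, where $4\cdot3^{3/4}\approx9.118$. This is exponentially more than the $8^k/\epsilon^2$ needed for full tomography of that subsystem once it is known.

The bound holds even if the best subsystem is promised to have advantage at most $k\epsilon$ over guessing. Under the same promise, a learner that may output any measurement needs only $8^k\,\mathrm{poly}(k,\log d,\log\frac1\epsilon)/\epsilon^2$ samples. We also show that the lower bound needs exponentially small $\epsilon$. The exact base for subsystem selection, which lies between $9.118$ and $10$, remains open.

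## 1. Introduction

In quantum state classification, a learner receives $d$-qubit states with binary labels and must produce a measurement that predicts the label of a fresh state. A *$k$-junta measurement* acts on at most $k$ of the qubits. Let $\mathsf{opt}$ be the smallest $0$–$1$ loss of such a measurement.

Heidari and Szpankowski [HS21, Theorem 3.16] learn this class under the *maximally mixed X-system*, meaning that the state averaged over labels is maximally mixed. We make this assumption throughout. Their algorithm measures each sample separately, and its sample complexity scales as $1/\epsilon^2$. It is also *proper*: its output is a $k$-junta, so it tells us which qubits to keep. We isolate this last task.

**Definition 1.1** *An algorithm is* single-copy *if it measures its samples one at a time and keeps only classical information between them. Each measurement may act on all $d$ qubits and depend on all earlier outcomes. An* $\epsilon$-selector *is a single-copy algorithm that, with probability at least $2/3$, outputs a set of $k$ qubits on which some measurement has loss at most $\mathsf{opt}+\epsilon$.*

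Every proper single-copy learner is a selector. For classical juntas, properness costs little. Empirical risk minimization uses $\mathcal O((2^k+k\log d)/\epsilon^2)$ samples, and order $2^k/\epsilon^2$ are needed even when the relevant coordinates are given. The quantum counterpart of $2^k/\epsilon^2$ is the single-copy tomography cost $8^k/\epsilon^2$ [CHL+23]. This suggests a question.

- *Can the best subsystem be found at roughly the cost of learning it?*

We show that at high accuracy it cannot.

### 1.1 Overview of the Main Results

**Theorem 3.1 (Abbreviated)** *For a constant $C$ and all $k\ge C$, $d\ge Ck$ and $\epsilon\le2^{-Ck}$, every $\epsilon$-selector needs $(4\cdot3^{3/4}-o(1))^k/\epsilon^2$ samples. This holds even under the promise $\mathsf{opt}\ge\frac12-k\epsilon$.*

**Overlapping candidates:** The hard instance contains exponentially many overlapping candidate subsystems, one of which is slightly better than the rest. The overlap has two effects. First, no measurement extracts much more information about a typical candidate than single-qubit measurements do. Second, the learner's allocation of information among candidates has a short description, so it cannot be tailored to the data from most of them. The problem thus reduces to a nonadaptive Gaussian experiment.

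**Dropping properness:** On instances satisfying the promise, the extra cost disappears if the learner need not name a subsystem.

**Theorem 3.6 (Abbreviated)** *For every $\alpha\in[\epsilon,1]$, a single-copy algorithm with $8^k\alpha^2\epsilon^{-4}\,\mathrm{poly}(k,\log d,\log\frac1\epsilon)$ samples outputs, with probability at least $2/3$, either a $k$-junta with loss at most $\mathsf{opt}+\epsilon$ or a measurement with loss below $(1-\alpha)/2$.*

Under the promise, take $\alpha=\min\{1,2k\epsilon\}$. The algorithm then either finds a near-optimal junta or strictly beats every junta. For $d=Ck$ and $\epsilon=2^{-Ck}$, it uses exponentially fewer samples than any selector.

With $\alpha=1$, the algorithm is proper and uses about $8^k/\epsilon^4$ samples. Hence Theorem 3.1 cannot extend to $\epsilon=2^{-o(k)}$.

**Open problems:** Random Pauli measurements give a selector with about $10^k/\epsilon^2$ samples, and we do not close the gap between $9.118$ and $10$. We also do not know whether an improper learner achieves about $8^k/\epsilon^2$ without the promise. Our results concern samples, not running time.

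### 1.2 Related Works

The closest work is [HS21]. Bao and Escudero Gutiérrez [BE24] learn $k$-junta *states* from $\mathcal O(12^k\log d/\epsilon^2)$ single copies and prove a lower bound of $\Omega((4^k+\log d)/\epsilon^2)$. Das and Magner [DM26] separate single-copy from entangled learning rules for a measurement class. We know of no earlier junta-learning lower bound whose exponential growth in $k$ exceeds that of tomography under unrestricted single-copy measurements.

Acharya, Dharmavarapu, Liu and Yu prove tomography lower bounds with base $9.118$ for Pauli measurements [ADLY25a] and base $10$ for single-qubit measurements [ADLY25b]. The idea of hiding information in Pauli operators of weight about $3k/4$ or more, and hence our constant, comes from [ADLY25a]. Their learners have restricted measurements and must output a whole state. Ours have unrestricted single-copy measurements and output only a set of qubits.

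Bounds on sums of squared Pauli expectations, like Lemma 3.4, appear in [KGKB24, CGY24, ACKK24]. We prove ours with a standard weight-enumerator identity [Rai98]. Moment matching for the absolute value is due to [LNS99, CL11]; see [PTTW25] for moment methods in single-copy spectrum estimation. Controlling adaptivity through description length is familiar from adaptive data analysis [DFH+15]. Our algorithm combines standard tomographic estimators [GKKT20, HKP20] with updates in the style of totally corrective boosting [WLR06].

## 2. Preliminaries

**Notations:** Put $D=2^k$. Logarithms are natural, $c>0$ denotes absolute constants, and $o(1)$ refers to $k\to\infty$.

For Hermitian operators, $\overline{\operatorname{tr}}$ is the trace divided by the dimension, $\langle A,B\rangle=\overline{\operatorname{tr}}\,AB$, and $\|A\|_p=(\overline{\operatorname{tr}}|A|^p)^{1/p}$. The operator norm is $\|A\|$, and $\|A\|_{\rm HS}$ is the *unnormalized* Hilbert–Schmidt norm.

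The Pauli strings $\sigma^s$ form an orthonormal basis. The weight $|s|$ counts the nonidentity factors, and $\sigma^s_J$ is a $k$-qubit string placed on the set $J$. We write $\langle A\rangle_\psi=\langle\psi|A|\psi\rangle$.

### 2.1 Quantum Learning Model

We use labels $y=\pm1$. Under the maximally mixed X-system, a labeled sample has the form
$$2^{-d-1}\sum_{y}(I+yF)\otimes|y\rangle\langle y|,$$
and every Hermitian $F$ with $\|F\|\le1$ defines an instance. A predictor is a Hermitian $G$ with $\|G\|\le1$. Its loss is $(1-\langle G,F\rangle)/2$.

Let $F^J$ be the part of the Pauli expansion of $F$ supported in $J$. It is a normalized partial trace, so $\|F^J\|_1\le\|F\|_1$. As in [HS21, Lemma 3.15], the best predictor on $J$ is $\operatorname{sign}F^J$, and
$$\mathsf{opt}=\tfrac12-\tfrac12\max_{|J|=k}\|F^J\|_1 .$$
The triangle inequality gives the following.

**Fact 2.1** *Suppose the operators $H_J$ act on $J$ and satisfy $\|H_J-F^J\|_1\le\epsilon$ for all $k$-sets $J$. If $J$ maximizes $\|H_J\|_1$, then $\operatorname{sign}H_J$ has loss at most $\mathsf{opt}+\epsilon$.*

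Any measurement of one sample can be refined so that it reads $y$ and then applies a rank-one POVM. An outcome $(y,o)$ then has a unit vector $\psi_{y,o}$ and probability
$$\tfrac12a_{y,o}\big(1+y\langle F\rangle_{\psi_{y,o}}\big),\qquad\text{where }\ \sum_o a_{y,o}\,\psi_{y,o}\psi_{y,o}^\dagger=2^{-d}I. \tag{1}$$
For continuous outcomes, sums become integrals.

### 2.2 Review of Standard Tools

**(T1) Moment matching** [CL11, Lemma 1]. For every even $q\ge2$ there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree through degree $q$ and which satisfy $\int|\lambda|\,d\nu_1-\int|\lambda|\,d\nu_0\ge c/q$.

**(T2) Concentration on the sphere** [Led01]. If $f$ is $2$-Lipschitz and $u$ is a uniform unit vector in $\mathbb C^D$, then $\mathbb P\{f(u)>\mathbb Ef+x\}\le e^{-cDx^2}$.

**(T3) Vector Hoeffding inequality** [Pin94]. For independent centered vectors in a Hilbert space with $\|x_i\|\le b_i$, we have $\mathbb P\{\|\sum_i x_i\|\ge x\}\le2\exp(-x^2/(2\sum_i b_i^2))$.

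**(T4) Matrix Bernstein inequality** [Tro12]. Let $A$ be a random $D\times D$ Hermitian matrix with $\|A\|\le b$ and $\|\mathbb EA^2\|\le v$. Put $u=\log(2D/\delta)$. With probability at least $1-\delta$, the mean of $n$ independent copies is within $\mathcal O(\sqrt{vu/n}+bu/n)$ of $\mathbb EA$ in operator norm.

**(T5) Uniform convexity** [BCL94]. For $1<p\le2$,
$$\tfrac12\big(\|A+B\|_p^2+\|A-B\|_p^2\big)\ge\|A\|_p^2+(p-1)\|B\|_p^2 .$$

## 3. Main Results

Section 3.1 gives the lower bound and its ingredients. Section 3.2 gives the algorithm and the resulting separation.

### 3.1 Lower Bound for Subsystem Selection

**Theorem 3.1** *There is an integer constant $C$ with the following property. Let $k\ge C$, $d\ge Ck$ and $0<\epsilon\le2^{-Ck}$. Under the maximally mixed X-system, every $\epsilon$-selector uses at least*
$$\frac{(4\cdot3^{3/4})^k\;2^{-C\sqrt{k\log k}}}{\epsilon^2}$$
*samples, even if it only has to succeed on instances with $\mathsf{opt}\ge\frac12-k\epsilon$.*

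The proof is in Section 4.1. It uses two lemmas about a single candidate and two about many candidates. All four assume that $k$ is sufficiently large.

#### 3.1.1 One Candidate

Set
$$w=\Big\lceil\tfrac34k-2\sqrt{k\log k}\Big\rceil,\qquad r=\lfloor D/k^2\rfloor,\qquad\theta=2^{-8\sqrt k},\qquad R=4^k3^{-w}.$$
Let $V$ be the real span of the $k$-qubit Pauli strings of weight at least $w$. Let $\Pi$ be the orthogonal projection onto $V$.

Take $\nu_0,\nu_1$ from (T1) with $q=2\lceil\sqrt k\rceil$. Write $\mu_b=\int|\lambda|\,d\nu_b$ and $g=\mu_1-\mu_0\ge c/\sqrt k$. For $b\in\{0,1\}$, let $\pi_b$ be the law of
$$X=\Pi(S+W),\qquad S=\frac Dr\sum_{i=1}^r\lambda_i\,u_iu_i^\dagger,\qquad W=\frac1{kD}\sum_s\xi_s\sigma^s. \tag{2}$$
Here $\lambda_i\sim\nu_b$, the $u_i$ are uniform unit vectors in $\mathbb C^D$, and the $\xi_s$ are standard Gaussians, all independent.

The two laws give different trace norms.

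**Lemma 3.2** *If $X\sim\pi_b$, then with probability at least $1-e^{-k^2}$ we have $\|X\|_1\le\mu_b+g/4$ and $\|X\|\le2D$. With probability $1-o(1)$ we also have $\|X\|_1\ge\mu_b-g/4$.*

However, no fixed Gaussian experiment of small total precision distinguishes them.

**Lemma 3.3** *Let $\mathcal I$ be a positive semidefinite matrix on $V$ with $\operatorname{tr}\mathcal I\le\theta D^4$. Given $X$, draw $Y\sim N(\mathcal IX,\mathcal I)$. The laws of $Y$ under $\pi_0$ and $\pi_1$ have total variation distance $o(1)$, uniformly in $\mathcal I$.*

These lemmas are proved in Appendices A and B.

#### 3.1.2 Many Candidates

Let $\Omega$ be the set of mixtures of states $\psi\psi^\dagger\otimes\psi\psi^\dagger$ on $2d$ qubits. For $\omega\in\Omega$ and a $k$-set $J$, define a matrix on $V$ by
$$C_J(\omega)_{s,s'}=\operatorname{tr}\big[\omega\,(\sigma^s_J\otimes\sigma^{s'}_J)\big].$$
It is positive semidefinite. Its trace is at most $D$, because $\sum_s\langle\sigma_J^s\rangle_\psi^2$ is $D$ times the purity of the marginal of $\psi$ on $J$. These matrices will record how much information the learner gathers about each candidate.

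**Lemma 3.4** *If $d\ge2k$ and $J$ is a uniform $k$-set, then $\mathbb E_J\operatorname{tr}C_J(\omega)\le(d+1)R$ for every $\omega\in\Omega$.*

**Lemma 3.5** *If $d\le k^2$, there is a set $\mathcal N\subset\Omega$ with $\log|\mathcal N|\le D^{15}$ and the following property. For every $\omega\in\Omega$, some $\omega'\in\mathcal N$ satisfies $\|C_J(\omega)-C_J(\omega')\|\le D^{-2}$ for all $k$-sets $J$.*

Both are proved in Appendix C.

### 3.2 Learning without Selecting

**Theorem 3.6** *Let $1\le k\le d$, $0<\epsilon\le\alpha\le1$ and $0<\delta<1$. Under the maximally mixed X-system, Algorithm 1 is single-copy and uses*
$$\mathcal O\Big(\frac{8^k\alpha^2}{\epsilon^4}\,\log\frac e\alpha\,\Big(k\log(2d)+\log\frac1{\epsilon\delta}\Big)\Big)$$
*samples. With probability at least $1-\delta$, it outputs either a $k$-junta with loss at most $\mathsf{opt}+\epsilon$ or a measurement with loss below $(1-\alpha)/2$.*

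The algorithm calls three estimators, which are analyzed in Appendix D.

**Lemma 3.7** *Let $0<\epsilon\le1$ and $\ell=k\log(2d)+\log(1/\delta)$. Each of the following tasks has a single-copy procedure that fails with probability at most $\delta$.*

*(a) Given $\zeta>0$, use $\mathcal O((10^k/\zeta^2+4^k/\zeta)\ell)$ samples to find operators $\hat F_J$ on $J$ with $\|\hat F_J-F^J\|\le\zeta$ for all $k$-sets $J$.*

*(b) Given a Hermitian $H$, use $\mathcal O(6^k\ell/\epsilon^2)$ samples either to certify that $\|(F-H)^J\|_2\le\epsilon$ for all $k$-sets $J$, or to find one with $\|(F-H)^J\|_2\ge\epsilon/2$.*

*(c) Given $H$ and $J$ with $\|(F-H)^J\|_2\ge\epsilon/2$, use $\mathcal O((32/5)^k\ell/\epsilon^2)$ samples to find an operator $Z$ on $J$ with*
$$\|Z-(F-H)^J\|\le\epsilon(5/4)^{k/2}\qquad\text{and}\qquad\langle Z,F-H\rangle\ge\epsilon^2/8.$$

**Algorithm 1: Select or Surpass**

1. Set $\zeta=\epsilon(5/4)^{k/2}$ and $p=1+1/\log(e/\alpha)$.
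2. Run (a). Let $\mathcal K$ be the set of Hermitian $H$ with $\|H\|\le1$ and $\|H^J-\hat F_J\|\le\zeta$ for all $k$-sets $J$.
3. If no $H\in\mathcal K$ has $\|H\|_1\le\alpha$, **return** a predictor $G$ maximizing $\min_{H\in\mathcal K}\langle G,H\rangle$.
4. Otherwise, choose $H\in\mathcal K$ to minimize $\|H\|_p$ subject to $\|H\|_1\le\alpha$.
5. Run (b). If it certifies $H$, **return** $\operatorname{sign}H^J$ for a $k$-set $J$ maximizing $\|H^J\|_1$.
6. Otherwise, run (c) on the set found. Keep only those $H'\in\mathcal K$ with $\langle Z,H'-H\rangle\ge\epsilon^2/8$, and go to step 3.

The loop is cut off after the number of rounds computed in Section 4.2.

**Corollary 3.8** *Assume the maximally mixed X-system, single-copy measurements and success probability $2/3$.*

*(i) Let $k$ be large, $d=Ck$ and $\epsilon=2^{-Ck}$. On instances with $\mathsf{opt}\ge\frac12-k\epsilon$, loss $\mathsf{opt}+\epsilon$ is achievable with $\mathcal O(k^58^k/\epsilon^2)$ samples. Achieving it with a $k$-junta requires at least $9.11^k/\epsilon^2$ samples.*

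*(ii) For all $k\le d$ and $\epsilon\le1$, and with no promise, a proper learner needs only*
$$\mathcal O\big(k\log(2d/\epsilon)\cdot\min\{10^k/\epsilon^2,\ 8^k/\epsilon^4\}\big)$$
*samples.*

**Proof** For (i), combine Theorem 3.1 with Theorem 3.6 at $\alpha=2k\epsilon$. The first bound in (ii) is the standard one, obtained from Lemma 3.7(a) with $\zeta=\epsilon$ and Fact 2.1. The second is Theorem 3.6 at $\alpha=1$, since a loss cannot be negative. ■

## 4. Proofs of the Main Theorems

### 4.1 Proof of Theorem 3.1

It suffices to treat $d=C_0k$ for a large integer constant $C_0$, since extra qubits can be made maximally mixed and independent of the label. Put
$$m=D^{18},\qquad M=D^{42},\qquad\tau=\frac{5\epsilon}g,\qquad B=\frac{\theta D^4}{k^3R}=\frac{\theta\,4^k3^w}{k^3}.$$
Suppose a selector uses $n=\lfloor B/\tau^2\rfloor$ samples. One that uses fewer can be padded. Since $Bg^2/25=(4\cdot3^{3/4})^k2^{-\mathcal O(\sqrt{k\log k})}$, a contradiction will prove the theorem.

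**Step 1: The instances.** Draw $k$-sets $J_1,\dots,J_M$ independently and uniformly. Independently, draw a uniform $m$-subset $\mathcal T\subset[M]$. With probability $1-o(1)$, both of the following hold.

- **(P1)** $|J_i\cap J_j|\le k/4$ for all $i\ne j$.
- **(P2)** $\frac1m\sum_{j\in\mathcal T}\operatorname{tr}C_{J_j}(\omega)\le(d+2)R$ for all $\omega\in\mathcal N$.

Indeed, a given pair violates (P1) with probability at most $2^k(k/d)^{k/4}$, which is at most $D^{-85}$ for large $C_0$. By Lemma 3.4 and Hoeffding's inequality, a given $\omega$ violates (P2) with probability at most $e^{-2m/D^2}$. Union bounds finish both claims. From now on we consider only families satisfying (P1).

For $X_1,\dots,X_M\in V$, let
$$F=\tau\sum_{j=1}^M X_j,$$
where $X_j$ is placed on $J_j$. Under hypothesis $0$, the $X_i$ are independent with law $\pi_0$. Hypothesis $j$ is the same, except that $X_j\sim\pi_1$.

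Since $2w-k>k/4$, any $k$-set $J$ meets at most one $J_i$ in $w$ or more qubits. Only that $X_i$ can contribute to $F^J$.

By Lemma 3.2, under hypothesis $j$ the instance is *typical* with probability $1-o(1)$, in the following sense:

- $\|F\|\le2DM\tau\le1$;
- $\tau(\mu_1-g/4)\le\|F^{J_j}\|_1\le\max_J\|F^J\|_1\le2\tau$;
- $\|F^J\|_1\le\tau(\mu_0+g/4)$ whenever $|J\cap J_j|<w$.

A typical instance satisfies the promise, because $\tau\le k\epsilon$. On such an instance, every $J$ with $|J\cap J_j|<w$ has excess loss at least $\tau g/4>\epsilon$.

Let $A_j$ be the event that the output meets $J_j$ in fewer than $w$ qubits. On a typical instance of hypothesis $j$, it has probability at most $1/3$. For any output, all but at most one of the events $A_j$ occur.

**Step 2: Passing to Gaussian observations.** A *query* at a unit vector $\psi$ returns
$$z=\sqrt{\pi/2}\,\langle F\rangle_\psi+\xi,$$
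where $\xi$ is a fresh standard Gaussian. For $y=\pm1$,
$$\mathbb P\{yz>0\}=\tfrac12\big(1+y\langle F\rangle_\psi\big)+\mathcal O(\|F\|^3). \tag{3}$$

To simulate the measurement (1), draw $(y,o)$ with probability $a_{y,o}/2$ and query $\psi_{y,o}$. Accept $(y,o)$ if $yz>0$, and otherwise try again. Without the error term in (3), each attempt succeeds with probability $1/2$, and the accepted outcome has exactly the law (1).

Run the selector in this way with exactly $N=4n$ queries. If the queries run out, output an arbitrary set. If some are left over, spend them on uniformly random computational basis states. On a typical instance, the simulation changes the output law in total variation by at most
$$e^{-n/2}+\mathcal O\big(N(2DM\tau)^3\big)=e^{-n/2}+\mathcal O(BD^3M^3\tau).$$
This is $o(1)$ when $C$ is large. For large $C$ we also have $N\ge MD$.

The simulation is defined for every Hermitian $F$, typical or not. Let $P_0$ and $P_j$ be its laws under the respective hypotheses. We have shown that
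$$P_j(A_j)\le\tfrac13+o(1)\qquad\text{for every }j. \tag{4}$$
By (1), the query vectors satisfy
$$\mathbb E\big[\psi_t\psi_t^\dagger\mid F,\text{ past}\big]=2^{-d}I. \tag{5}$$

**Step 3: Few allocations of information are possible.** Let $c_t$ be the vector with entries $\langle\sigma^s_{J_j}\rangle_{\psi_t}$, for $j\in[M]$ and $|s|\ge w$. Put
$$\Sigma=\frac1N\sum_tc_tc_t^{\mathsf T}.$$
Its $j$th diagonal block is $C_{J_j}(\bar\omega)$, where $\bar\omega=\frac1N\sum_t(\psi_t\psi_t^\dagger)^{\otimes2}\in\Omega$.

We next bound the off-diagonal blocks. By (P1), the Pauli strings indexing $c_t$ are distinct. Let $a$ be a vector determined by the past, and let $A$ be the corresponding combination of these strings. Then (5) gives
$$\mathbb E\big[(a\cdot c_t)^2\mid\text{past}\big]\le\mathbb E\big[\langle A^2\rangle_{\psi_t}\mid\text{past}\big]=|a|^2 .$$
Apply this with $a=c_{t'}$ for $t'<t$. Since $|c_t|^2\le MD$,
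$$\mathbb E_{P_0}\|\Sigma\|_{\rm HS}^2=\frac1{N^2}\sum_{t,t'}\mathbb E_{P_0}(c_t\cdot c_{t'})^2\le\frac{(MD)^2}N+MD\le2MD .$$

The law $P_0$ does not depend on $\mathcal T$. Let $O$ be the part of $\Sigma$ formed by the blocks $(i,j)$ with distinct $i,j\in\mathcal T$. Averaging over $\mathcal T$ gives
$$\mathbb E_{\mathcal T}\,\mathbb E_{P_0}\|O\|_{\rm HS}^2\le(m/M)^2\cdot2MD=2D^{-5}.$$
By Markov's inequality, at least half of all choices of $\mathcal T$ satisfy $P_0\{\|O\|>D^{-2}\}\le4/D$. Fix a family and a set $\mathcal T$ that satisfy this bound together with (P1) and (P2).

Regard the $X_j$ with $j\notin\mathcal T$ as part of the recorded randomness, and subtract their contribution from each answer. The answers become
$$z_t=v_t\cdot x+\xi_t,\qquad x=(X_j)_{j\in\mathcal T},$$
where $v_t$ is $\tau\sqrt{\pi/2}$ times the restriction of $c_t$ to $\mathcal T$.

Put $\Gamma=\frac\pi2N\tau^2\le2\pi B$. For $\omega\in\mathcal N$, define
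$$\mathcal I^\omega_j=\Gamma\big(C_{J_j}(\omega)+2D^{-2}\,\mathrm{Id}\big),\qquad\mathcal I^\omega=\bigoplus_{j\in\mathcal T}\mathcal I_j^\omega .$$
Order $\mathcal N$ arbitrarily. Let $E_\omega$ be the event that $\omega$ is the first element with $\sum_tv_tv_t^{\mathsf T}\preceq\mathcal I^\omega$. These events are disjoint. By Lemma 3.5, one of them occurs whenever $\|O\|\le D^{-2}$. Therefore
$$\sum_{\omega\in\mathcal N}P_0(E_\omega)\ge1-4/D. \tag{6}$$

Call $j\in\mathcal T$ *light* for $\omega$ if $\operatorname{tr}C_{J_j}(\omega)\le k(d+2)R$. By (P2), at least $(1-1/k)m$ indices are light. For large $k$, every light index satisfies
$$\operatorname{tr}\mathcal I_j^\omega\le2\pi B\,k(d+4)R\le\theta D^4. \tag{7}$$

**Step 4: Removing adaptivity.** Fix $\omega\in\mathcal N$ and modify the simulation in two ways.

First, stop before answering any query that would violate $\sum_tv_tv_t^{\mathsf T}\preceq\mathcal I^\omega$. Second, at the end, make one additional observation
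$$z'=\Delta^{1/2}x+\xi',\qquad\Delta=\mathcal I^\omega-\sum_tv_tv_t^{\mathsf T}.$$
Here the sum runs over the answered queries, and $\xi'$ is a standard Gaussian vector.

Let $P_0^\omega$ and $P_j^\omega$ be the resulting laws. In the modified experiment, $E_\omega$ includes the requirement that the run was not stopped. An original run in $E_\omega$ is never stopped, so $E_\omega$ and $E_\omega\cap A_j$ keep their probabilities under every hypothesis.

The density of the whole record with parameter $x$, relative to parameter $0$, is
$$\exp\big(Y\cdot x-\tfrac12x^{\mathsf T}\mathcal I^\omega x\big),\qquad Y=\sum_tz_tv_t+\Delta^{1/2}z' . \tag{8}$$
This density integrates to $1$ for every $x$, and $\mathcal I^\omega$ is deterministic. Hence, at parameter $0$, the vector $Y$ has the moment generating function of $N(0,\mathcal I^\omega)$. By (8), at parameter $x$ it has law $N(\mathcal I^\omega x,\mathcal I^\omega)$.

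Since $\mathcal I^\omega$ is block diagonal, two things follow.

- The blocks $Y_j$ are independent under $P_0^\omega$.
- The ratio $\Lambda_j=dP_j^\omega/dP_0^\omega$ depends only on $Y_j$. It is the likelihood ratio of the experiment in Lemma 3.3 with matrix $\mathcal I_j^\omega$.

For light $j$, that lemma and (7) give $\mathbb E_{P_0^\omega}(1-\Lambda_j)_+=o(1)$. Thus $P_0^\omega\{\Lambda_j<0.9\}=o(1)$. By Hoeffding's inequality, outside an event of $P_0^\omega$-probability $e^{-cm}$, at least $0.9m$ indices have $\Lambda_j\ge0.9$.

**Step 5: The contradiction.** At most one $A_j$ fails, so
$$
\begin{aligned}
\frac1m\sum_{j\in\mathcal T}P_j(A_j)
&\ge\sum_{\omega\in\mathcal N}\mathbb E_{P_0^\omega}\Big[\mathbb 1_{E_\omega}\,\frac1m\sum_{j\in\mathcal T}\Lambda_j\mathbb 1_{A_j}\Big]\\
&\ge0.9\Big(0.9-\frac1m\Big)\Big(\sum_{\omega\in\mathcal N}P_0(E_\omega)-|\mathcal N|e^{-cm}\Big).
\end{aligned}
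$$
We have $\log|\mathcal N|\le D^{15}$ and $m=D^{18}$. By (6), the right-hand side is at least $0.81-o(1)$. This contradicts (4). ■

### 4.2 Proof of Theorem 3.6

Suppose all calls to Lemma 3.7 succeed. Then $\mathcal K$ is always compact and convex, and it always contains $F$.

**Correctness.** If the algorithm returns in step 5, Fact 2.1 applies. If it returns in step 3, the minimax theorem gives
$$\langle G,F\rangle\ge\max_{\|G'\|\le1}\ \min_{H\in\mathcal K}\langle G',H\rangle=\min_{H\in\mathcal K}\|H\|_1>\alpha .$$
In that case the loss is below $(1-\alpha)/2$.

**Number of rounds.** Let $H$ and $H'$ be consecutive choices in step 4. Both $H$ and $F$ satisfy the constraints of step 2, so $\|(F-H)^J\|\le2\zeta$. Hence $\|Z\|\le3\zeta$. The constraint added in step 6 then gives
$$\|H'-H\|_p\ge\|H'-H\|_1\ge\gamma:=\frac{\epsilon^2}{24\zeta}.$$

The midpoint $(H+H')/2$ was feasible when $H$ was chosen, so its $p$-norm is at least $\|H\|_p$. Applying (T5) to $(H+H')/2$ and $(H'-H)/2$ yields
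$$\|H'\|_p^2\ge\|H\|_p^2+\tfrac12(p-1)\gamma^2 .$$
Every choice has $\|H\|\le1$ and $\|H\|_1\le\alpha$, and so $\|H\|_p\le\alpha^{1/p}\le e\alpha$. The number of rounds is therefore at most
$$T=2+\frac{2e^2\alpha^2}{(p-1)\gamma^2}=\mathcal O\Big(\Big(\frac54\Big)^k\frac{\alpha^2}{\epsilon^2}\log\frac e\alpha\Big).$$

**Number of samples.** Cut the loop off after $T$ rounds. Give each call fresh samples and failure probability $\delta/(2T+1)$. Then $\ell=\mathcal O(k\log(2d)+\log\frac1{\epsilon\delta})$ in Lemma 3.7. Step 2 costs $\mathcal O(8^k\ell/\epsilon^2)$ samples, and each round costs $\mathcal O((32/5)^k\ell/\epsilon^2)$. Since $(5/4)(32/5)=8$, the total is as claimed. ■

## Appendices

### A. Proof of Lemma 3.2

We first show that $X$ is close to $S$. The weight of a uniform string is $\mathrm{Bin}(k,3/4)$. By Hoeffding's inequality, at most a fraction $k^{-8}$ of all strings have weight below $w$. For $s\ne0$ we have $\mathbb E\langle\sigma^s\rangle_u^2=1/(D+1)$. Therefore
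$$\mathbb E\|(\mathrm{Id}-\Pi)(uu^\dagger)\|_{\rm HS}^2=\frac1D\sum_{|s|<w}\mathbb E\langle\sigma^s\rangle_u^2\le\frac1D+k^{-8}\le2k^{-8}.$$
By (T2), this norm is at most $3k^{-4}$ for every $u_i$, except with probability $re^{-cD/k^8}$.

Condition on such $u_i$. The summands of $(\mathrm{Id}-\Pi)S$ are independent and centered. Their $2$-norms are bounded by numbers whose squares sum to at most $9k^{-8}D/r\le18k^{-6}$. By (T3), $\|(\mathrm{Id}-\Pi)S\|_2\le1/k$, except with probability $2e^{-k^4/36}$.

Gaussian concentration gives $\|W\|_2\le2/k$, except with probability $e^{-cD^2}$. Put $\bar\lambda=\frac1r\sum_i|\lambda_i|$. Hoeffding's inequality gives $|\bar\lambda-\mu_b|\le1/k$, except with probability $2e^{-2r/k^2}$. So, with probability at least $1-e^{-k^2}$,
$$\|X-S\|_1\le3/k,\qquad|\bar\lambda-\mu_b|\le1/k,\qquad\|W\|_2\le2/k. \tag{9}$$

**Upper bounds.** The triangle inequality gives $\|S\|_1\le\bar\lambda$ and $\|S\|_2\le\sqrt D$. Under (9), we get $\|X\|_1\le\mu_b+4/k\le\mu_b+g/4$. We also get
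$$\|X\|\le\sqrt D\,\|X\|_2\le\sqrt D\,(\sqrt D+2/k)\le2D.$$

**Lower bound.** Let $U$ be the $D\times r$ matrix with columns $u_i$, and let $U_0$ be the isometry in its polar decomposition. Comparing singular values gives $\|U-U_0\|_{\rm HS}\le\|U^\dagger U-I\|_{\rm HS}$. The square of the right-hand side has mean at most $r^2/D$.

Let $S_0=\frac DrU_0\operatorname{diag}(\lambda)U_0^\dagger$, so that $\|S_0\|_1=\bar\lambda$. Both $U$ and $U_0$ have Hilbert–Schmidt norm $\sqrt r$. Hölder's inequality therefore gives
$$\mathbb E\|S-S_0\|_1\le\frac2{\sqrt r}\,\mathbb E\|U-U_0\|_{\rm HS}\le2\sqrt{r/D}\le2/k .$$
Since $g\ge c/\sqrt k$, Markov's inequality shows that $\|S-S_0\|_1\le g/8$ with probability $1-o(1)$. Together with (9), this gives $\|X\|_1\ge\mu_b-g/4$. ■

### B. Proof of Lemma 3.3

The vector $Y$ can be generated from $\mathcal I^{1/2}X+\xi$, where $\xi$ is a standard Gaussian vector. Treat $\Pi W$ as additional noise and whiten. The observation becomes
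$$kD\,Q^{1/2}(S)+\xi,\qquad Q=\mathcal I\big((kD)^2\,\mathrm{Id}+\mathcal I\big)^{-1}.$$
Here $Q$ is extended by zero on $V^\perp$. Thus $0\preceq Q\preceq\mathrm{Id}$ and $\operatorname{tr}Q\le\theta D^2$. Every operator in the range of $Q$ is traceless.

Change the laws of $\lambda_1,\dots,\lambda_r$ from $\nu_0$ to $\nu_1$ one at a time. At each step the other summands of $S$ form an independent additive term, which cannot increase total variation. So the distance we seek is at most $r\eta$, where $\eta$ is the distance between the two laws of
$$h(\lambda,u)+\xi,\qquad h(\lambda,u)=kD\cdot\frac Dr\,\lambda\,Q^{1/2}(uu^\dagger).$$
Put $K=k^2(D/r)^2\le4k^6$ and $A_u=Q(uu^\dagger)$. Then
$$\langle h(\lambda,u),h(\lambda',u')\rangle=K\lambda\lambda'D\,\langle A_{u'}\rangle_u .$$

Call $u$ *good* if $\|A_u\|_{\rm HS}\le2\sqrt\theta$. In the Hilbert–Schmidt inner product, the traceless part of $uu^\dagger$ has covariance $\mathrm{Id}/(D(D+1))$. Hence
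$$\mathbb E\|A_u\|_{\rm HS}^2=\frac{\operatorname{tr}Q^2}{D(D+1)}\le\theta.$$
By (T2), $u$ fails to be good with probability at most $e^{-cD\theta}$.

Let $f_b$ be the density, relative to the standard Gaussian, of the part of the $b$th law in which $u$ is good. By Cauchy–Schwarz,
$$\eta\le e^{-cD\theta}+\tfrac12\sqrt{\mathbb E(f_1-f_0)^2}.$$
The likelihood ratios of Gaussian shifts $h$ and $h'$ have inner product $e^{\langle h,h'\rangle}$. Expanding the exponential gives
$$\mathbb E(f_1-f_0)^2=\sum_{j\ge0}\frac{\Delta_j^2(KD)^j}{j!}\;\mathbb E_{u,u'}\big[\mathbb 1\{u,u'\text{ good}\}\,\langle A_{u'}\rangle_u^{\,j}\big],$$
where $\Delta_j=\int\lambda^j\,d(\nu_1-\nu_0)$.

Only even $j>q$ contribute, and for these $|\Delta_j|\le1$. Since $j$ is even, we may drop the condition that $u$ is good. For a traceless Hermitian $A$, the moment formula for uniform vectors gives
$$\mathbb E_u\langle A\rangle_u^{\,j}=\frac{\sum_{\rho\in S_j}\prod_{\text{cycles }\kappa\text{ of }\rho}\operatorname{tr}A^{|\kappa|}}{D(D+1)\cdots(D+j-1)}\le\frac{j!\,\|A\|_{\rm HS}^j}{D^j}.$$
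The inequality holds because $\operatorname{tr}A=0$ and $|\operatorname{tr}A^i|\le\|A\|_{\rm HS}^i$ for $i\ge2$.

For large $k$ we have $2K\sqrt\theta\le2^{-3\sqrt k}$. Since $q\ge2\sqrt k$,
$$\mathbb E(f_1-f_0)^2\le\sum_{j>q}(2K\sqrt\theta)^j\le2D^{-6}.$$
Hence $r\eta\le De^{-cD\theta}+D^{-2}=o(1)$. ■

### C. Proofs of Lemmas 3.4 and 3.5

**Proof of Lemma 3.4.** By linearity, assume $\omega=(\psi\psi^\dagger)^{\otimes2}$. Let $T$ contain each qubit independently with probability $x\in[0,1]$, and let $\psi_T$ be the marginal on $T$. Then
$$\sum_sx^{|s|}\langle\sigma^s\rangle_\psi^2=\mathbb E_T\big[2^{|T|}\operatorname{tr}\psi_T^2\big]\le(1+x)^d .$$

For $1\le i\le k$, take $x=i/(d-i)\le1$. The $i$th term is then the largest in the binomial expansion of $(1+x)^d$. It follows that
$$\sum_{|s|=i}\langle\sigma^s\rangle_\psi^2\le(d+1)\binom di.$$
A uniform $k$-set contains a given $i$-set with probability $\binom ki/\binom di$. Therefore
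$$\mathbb E_J\operatorname{tr}C_J(\omega)\le(d+1)\sum_{i\ge w}\binom ki\le(d+1)\,3^{-w}\sum_i\binom ki3^i=(d+1)R.\qquad■$$

**Proof of Lemma 3.5.** Measure each of the $2d$ qubits of $\omega$ in an independent random Pauli basis. The record takes one of $6^{2d}$ values.

For a Pauli string $s$, return $3^{|s|}$ times the product of the outcomes on its support if the bases match $s$, and return $0$ otherwise. This estimate is unbiased. For $|s|\le2k$, it is bounded by $9^k$.

By Hoeffding's inequality and a union bound over at most $4^{2d}$ strings, some list of $L=\mathcal O(d\,81^kD^8)$ records estimates all these expectations to within $D^{-4}/2$. The same $L$ works for every $\omega$.

For each list that approximates some state of $\Omega$ in this sense, put one such state in $\mathcal N$. Since $81\cdot2^8<2^{15}$ and $d\le k^2$,
$$\log|\mathcal N|\le2dL\log6\le D^{15}.$$
If two states are approximated by the same list, their matrices $C_J$ differ by at most $D^{-4}$ in each entry. These matrices have order at most $D^2$, so they differ by at most $D^{-2}$ in operator norm. ■

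### D. Proof of Lemma 3.7

**(a)** Measure each qubit $i$ in a uniform Pauli basis $b_i$, with outcome $x_i=\pm1$. The operator
$$A_J=y\bigotimes_{i\in J}(I+3x_i\sigma^{b_i})$$
has mean $F^J$ and norm $4^k$. The X-system is maximally mixed, so the $x_i$ are independent and uniform given the bases. Hence $\mathbb EA_J^2=10^kI$. Apply (T4) and a union bound over $J$.

**(b)** By the same uniformity, the Pauli coefficients of $A_J$ have second-moment matrix $\operatorname{diag}(3^{|s|})$. Their covariance matrix $\Sigma_J$ therefore satisfies
$$\|\Sigma_J\|\le3^k,\qquad\operatorname{tr}\Sigma_J^2\le\sum_s9^{|s|}=28^k.$$

Write $P=(F-H)^J$ and $\eta=\epsilon/2$. Let $\bar A$ and $\bar A'$ be independent means of $N$ copies of $A_J$. The statistic $\langle\bar A-H^J,\bar A'-H^J\rangle$ has mean $\|P\|_2^2$ and variance at most
$$\frac{2\cdot3^k\|P\|_2^2}N+\frac{28^k}{N^2}.$$
Take $N$ to be a large constant times $6^k/\epsilon^2$. By Chebyshev's inequality, the error is at most $(\|P\|_2^2+\eta^2)/4$ with probability at least $3/4$. Medians of $\mathcal O(\ell)$ repetitions achieve this accuracy for all $J$ simultaneously, with probability at least $1-\delta$.

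If every median is at most $2\eta^2$, then $\|P\|_2^2\le3\eta^2\le\epsilon^2$ for every $J$. Any $J$ whose median exceeds $2\eta^2$ has $\|P\|_2\ge\eta$.

**(c)** Measure the qubits in $J$ in a Haar-random basis, and let $\varphi$ be the observed vector. Averaged over labels, $\varphi$ is uniform. The second-moment formula for uniform vectors shows that
$$A=y\big(D(D+1)\varphi\varphi^\dagger-DI\big)$$
has mean $F^J$. Direct calculation gives
$$\|A\|=D^2,\qquad\|\mathbb EA^2\|\le2D^3,\qquad\|A\|_2^2\le2D^3,\qquad\mathbb E\langle A,P\rangle^2\le(D+1)\|P\|_2^2,$$
where again $P=(F-H)^J$.

Let $\bar A$ be the mean of $N$ copies, with $N$ a large constant times $(32/5)^k\ell/\epsilon^2$. Put $Z=\bar A-H^J$. By (T4) and the scalar Bernstein inequality, with probability at least $1-\delta$,
$$\|Z-P\|=\mathcal O\Big(\sqrt{\tfrac{8^k\ell}N}+\tfrac{4^k\ell}N\Big)\le\epsilon\Big(\frac54\Big)^{k/2}$$
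and
$$|\langle Z-P,P\rangle|=\|P\|_2\cdot\mathcal O\Big(\sqrt{\tfrac{2^k\ell}N}+\tfrac{2^{3k/2}\ell}N\Big)\le\frac\epsilon4\|P\|_2 .$$
Since $Z$ acts on $J$ and $\|P\|_2\ge\epsilon/2$, we conclude that
$$\langle Z,F-H\rangle=\langle Z,P\rangle\ge\tfrac12\|P\|_2^2\ge\epsilon^2/8.\qquad■$$
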